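\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\large\bf Local Minima from Noisy Function Values:\\ Minimax Rates at Every Order of Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how many noisy function values are needed to find an approximate local minimum of a smooth nonconvex function on $\R^d$. When the derivatives of orders $1$ to $p+1$ are bounded, the target is a point whose value cannot be lowered by more than $O(r^{p+1})$ within distance $r$. For every $p\ne2$, the minimax sample complexity at noise level $\sigma$ is $\Theta(\sigma^2d^{p+1}r^{-3(p+1)})$. It is attained by a Newton-type smoothed functional scheme that estimates every derivative up to order $p$. Second order is the only exception: an $\epsilon$-second-order stationary point costs $\widetilde\Theta(\sigma^2d^2\epsilon^{-9/2})$ values, and gradient estimates suffice. The lower bounds hold for all randomized adaptive algorithms once $d$ exceeds an arbitrarily small power of $\sigma/r$. Their main ingredient is a theorem on adaptive sensing: finding a constant-strength spike in a Gaussian tensor of order at least three takes as many linear measurements as the tensor has entries, up to a constant factor.
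\end{abstract}

\section{INTRODUCTION}

In simulation-based optimization the objective $J$ is known only through noisy samples. Smoothed functional (SF) methods convert these samples into derivative estimates by perturbing the parameter at random. Gradient schemes estimate $\nabla J$. Newton schemes also estimate $\nabla^2J$, at a higher cost per step \cite{spall,bhat}.

Kartikey and Bhatnagar \cite{kb} recently studied the finite-time behavior of one scheme of each kind. After $T$ steps they report essentially the same rate, $T^{-2/5}$, for the squared gradient norm under both schemes. Their bounds leave the dimension implicit and do not separate minima from saddle points. This leaves open the question behind Newton schemes: how many simulations does a local minimum cost, and when is it worth estimating higher derivatives?

We answer this question at every order of local optimality. Our contributions are as follows.
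\begin{itemize}
\item We show that $\epsilon$-second-order stationary points have minimax complexity $\sigma^2d^2\epsilon^{-9/2}$, up to logarithmic factors. The optimal algorithm never estimates a Hessian.
\item At every order $p\ge3$ we determine the complexity up to a constant factor. The dimension dependence jumps from $d^2$ at second order to $d^4$ at third order, and estimating the whole derivative tensor at every step becomes optimal.
\item We show that the obstruction persists without noise. For $p\ge3$, exact derivatives up to order $k<p$ must be evaluated $\Theta(d^{p-k}r^{-(p+1)})$ times.
\item We prove a lower bound for adaptive linear measurements of a spiked tensor, from which the last two results follow.
\end{itemize}

\section{Related Work}

For first-order stationarity from noisy values, Liu et al.\ \cite{liu} obtain $O(d^2\epsilon^{-6})$ samples with a Lipschitz gradient and $O(d^2\epsilon^{-9/2})$ with a Lipschitz Hessian. Xia and Yuan \cite{xia} study joint lower bounds in dimension and accuracy when a sample function can be evaluated repeatedly. For strongly convex objectives, the factor $d^2$ is optimal at every order of smoothness \cite{shamir,zhang,loginov}.

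Zeroth-order cubic Newton methods reach second-order stationary points by estimating the Hessian \cite{bg,pachal}. Gradient descent on a Gaussian smoothing also does so in polynomially many queries \cite{jlgj}. The analysis of perturbed stochastic gradient descent in \cite{jin} loses a factor $d$ unless the gradient noise is Lipschitz in the parameter, which simulation noise need not be. We avoid that loss by reducing each measurement to one bit. The rest of our second-order algorithm combines known ideas: the online-to-nonconvex conversion of \cite{cmo}, negative-curvature search by gradients \cite{neon,neon2}, and the reflection coupling of \cite{jin}.

Higher-order local optimality with exact derivatives was studied in \cite{ag,cgt}. The closest statistical result is due to Huang et al.\ \cite{huang}, who obtain dimension dependence $d^p$ for noisy optimization of low-rank polynomials of degree $p$. Our lower bound shows that this saving over $d^{p+1}$ is lost for general objectives when $p\ge3$.

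The lower bound uses the spiked tensor model of \cite{rm}. Adaptive queries to spiked matrices were analyzed in \cite{sar}, and statistical queries to spiked tensors in \cite{dh}. Conditioning on a small block of coordinates is related to pinning \cite{montanari}. Chains of randomly rotated coordinates with smooth gates come from \cite{cdhs,arjevani}. We are not aware of earlier matching bounds for noisy values at any order $p\ge2$.

\section{TSF and BSF Algorithms}

\subsection{Problem Setup}

An algorithm chooses points $\theta\in\R^d$ adaptively, observes a noisy value $Y(\theta)$ of $J(\theta)$ at each, and returns a point. We call $\theta$ an \emph{$(r,h)$-local minimum} if
\[
J(\theta)\le J(\theta')+h\qquad\text{whenever }\|\theta'-\theta\|\le r .
\]
Optimality of order $p$ corresponds to $h=Kr^{p+1}$ for a constant $K$, which is the size of the Taylor remainder. Up to a change of $K$, it says that the Taylor polynomial of degree $p$ cannot decrease by more than $h$ in the ball. This is the criticality measure of \cite{cgt}, with the radius prescribed.

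A point is an \emph{$\epsilon$-second-order stationary point} ($\epsilon$-SOSP) if $\|\nabla J\|\le\epsilon$ and $\nabla^2J\succeq-\sqrt\epsilon I$ there. If the third derivative is bounded by one, such a point is an $(r,2r^3)$-local minimum with $r=\sqrt\epsilon$.

Both algorithms use perturbations $\eta\sim N(0,I_d)$ and the smoothing parameter $\beta=r/\sqrt d$.

\subsection{The Tensor Smoothed Functional (TSF) Algorithm}

Let $\alpha_l=(-1)^{l+1}\binom{p+1}{l}$, and let $\mathrm{He}_k$ be the probabilists' Hermite polynomials. Observe $Y_l=Y(\theta+l\beta\eta)$ for $0\le l\le p+1$, and form the polynomial
\begin{equation}\label{phat}
\widehat P(v)=\sum_{l=1}^{p+1}\alpha_l(Y_l-Y_0)\sum_{k=1}^p\frac{(\sqrt d\,\|v\|/l)^k}{k!}\,
\mathrm{He}_k\!\Big(\frac{\ip v\eta}{\|v\|}\Big).
\end{equation}
It estimates $J(\theta+rv)-J(\theta)$. Its terms of degree one and two are built from the usual SF gradient and Hessian estimates. Let $\mathcal N$ be a $1/(2p^2)$-net of the unit ball with at most $(1+4p^2)^d$ points. Below, $C_p$ and $K_p$ are large constants depending only on $p$.

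\begin{algorithm}[H]
\caption{TSF}
\begin{algorithmic}[1]
\State $\theta\gets0$.
\For{at most $1+r^{-(p+1)}$ iterations}
\State Draw $\lceil C_p(d+\log\frac1r)\rceil$ groups of $\lceil C_p\sigma^2d^pr^{-2(p+1)}\rceil$ copies of \eqref{phat}.
\State At each $v\in\mathcal N$, take the median of the group averages.
\State Fit a polynomial $\widetilde P$ of degree at most $p$ to these medians, minimizing the largest deviation.
\State Let $v$ minimize $\widetilde P$ on the unit ball.
\State If $\widetilde P(v)\le-\frac23K_pr^{p+1}$, set $\theta\gets\theta+rv$. Otherwise return $\theta$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The One-Bit Smoothed Functional (BSF) Algorithm}

This algorithm is for $p=2$. For a large absolute constant $C_0$, set
\begin{gather*}
\ell=C_0\log\frac{2d\sigma}r,\qquad B=\sigma\sqrt\ell,\qquad s=\frac B\beta,\\
R=\frac r{100\ell},\qquad n=\Big\lceil\frac{\ell^3s^2d}{r^2R^2}\Big\rceil,\qquad a=\frac\ell{rn}.
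\end{gather*}
With $U$ uniform on $[-B,B]$, define
\[
D=\tfrac12\big(Y(\theta+\beta\eta)-Y(\theta-\beta\eta)\big),\qquad b=\operatorname{sign}(D+U),\qquad g(\theta)=s\,b\,\eta .
\]
Every call to $g$ uses fresh randomness.

\begin{algorithm}[H]
\caption{BSF}
\begin{algorithmic}[1]
\State $\theta\gets0$.
\For{$S=\lceil1000/(rR^2)\rceil$ rounds}
\State \textbf{Descent phase.} $\Delta_1\gets0$.
\For{$t=1,\dots,n$}
\State Draw $w_t$ uniformly from the segment $[\theta,\theta+\Delta_t]$, and set $\theta\gets\theta+\Delta_t$.
\State Let $\Delta_{t+1}$ be the projection of $\Delta_t-\frac{R}{2s\sqrt d\,n^{3/2}}\,g(w_t)$ on $\{\|\Delta\|\le R/n\}$.
\EndFor
\State Record $\bar w=\frac1n\sum_tw_t$.
\State \textbf{Escape phase.} $v_0\gets0$.
\For{$t=0,\dots,n-1$}
\State $v_{t+1}\gets v_t-a\big[\tfrac12\big(g(\theta+v_t)-g(\theta-v_t)\big)+2rv_t\big]$.
\State If $\|v_{t+1}\|>R$, set $\theta\gets\theta\pm Rv_{t+1}/\|v_{t+1}\|$ with a uniform sign, and end the phase.
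\EndFor
\EndFor
\State \Return the point $\bar w$ of a uniformly chosen round.
\end{algorithmic}
\end{algorithm}

\section{Assumptions}

Tensor norms are multilinear operator norms, except for the Frobenius norm $\|\cdot\|_F$. For a derivative tensor, the operator norm is the largest absolute directional derivative of that order. The letters $C,c$ denote positive constants that may change from line to line.

\begin{assumption}\label{a1}
$J\in C^{p+1}(\R^d)$, $J(0)-\inf J\le1$, and $\|\nabla^kJ\|\le1$ everywhere for $1\le k\le p+1$.
\end{assumption}

\begin{assumption}\label{a2}
Given the past and the query $\theta$, the error $Y(\theta)-J(\theta)$ is centered and $\sigma$-sub-Gaussian. Its law may depend on both.
\end{assumption}

\begin{remark}\label{markov}
In \cite{kb}, $J$ is the long-run average cost of a parameterized Markov chain. Suppose that costs are bounded by $\sigma$ and mixing times by $t_{\rm mix}$. Hold each of $N$ queries for $t_{\rm mix}\lceil\log_2(100N)\rceil$ transitions and report the last cost. With probability $0.99$, all reports can be coupled with stationary draws, which satisfy Assumption~\ref{a2}. Our upper bounds therefore hold along a single trajectory, with an extra factor $O(t_{\rm mix}\log N)$.
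\end{remark}

The one-bit estimate is useful because its error is almost Gaussian, whatever the law of the simulation noise.

\begin{lemma}\label{onebit}
Let Assumptions~\ref{a1}--\ref{a2} hold with $r\le1\le\sigma$, and let $F(\theta)=\E J(\theta+\beta\eta)$. After a modification on an event of probability at most $Cs^2e^{-c\ell}$,
\[
g(\theta)=\nabla F(\theta)+sZ+\zeta ,
\]
where, given the past, $Z\sim N(0,I)$, $\E\zeta=0$ and $\E\|\zeta\|^2\le9$.
\end{lemma}

\begin{proof}
Condition on the past. Put $\mu(\eta)=\E[b\mid\eta]$ and $\mu_0(\eta)=\E[D\mid\eta]/B$. The function $\mu_0$ is odd and $(1/s)$-Lipschitz. Hence $\|\mu_0\|_{L^2}\le1/s$, and $D$ is $C\sigma$-sub-Gaussian. Since $\E[b\mid D,\eta]$ equals $D/B$ clipped to $[-1,1]$,
\[
\|\mu-\mu_0\|_{L^2}\le\delta:=Ce^{-c\ell}\le1/s .
\]
Relative to $N(0,I)$, the vector $b\eta$ has density $1+\frac12(\mu(x)-\mu(-x))$. Its KL divergence from $N(0,I)$ is thus at most $\|\mu\|_{L^2}^2\le4/s^2$. Talagrand's inequality, stated as (F1) in the appendix, gives a standard Gaussian $Z$ with $\E\|g-sZ\|^2\le8$.

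Gaussian integration by parts gives $s\,\E[\mu_0\eta]=\nabla F$, so $\|\E g-\nabla F\|\le s\delta$. Independently, with probability $\pi=s^2\delta^2$, add $(\nabla F-\E g)/\pi$ to $g$. This removes the bias and adds at most one to the total variance.
\end{proof}

\section{Finite-time analysis of TSF and BSF}

We state the results here and prove them in the appendix.

\subsection{Upper bounds}

At each net point, \eqref{phat} has variance $O(\sigma^2d^p)$. Uniformity over the net costs another factor $d$.

\begin{theorem}[{\bf Sample Complexity of TSF}]\label{tsf}
Let Assumptions~\ref{a1}--\ref{a2} hold with $r\le1\le\sigma$. With probability at least $0.9$, TSF returns an $(r,K_pr^{p+1})$-local minimum. The number of values used is
\[
O_p\big(\sigma^2d^p(d+\log\tfrac1r)\,r^{-3(p+1)}\big).
\]
\end{theorem}

For $p=2$ this scheme estimates the Hessian and pays $d^3$. BSF saves a factor $d$.

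\begin{theorem}[{\bf Sample Complexity of BSF}]\label{bsf}
Let Assumptions~\ref{a1}--\ref{a2} hold with $p=2$ and $r\le1\le\sigma$. With probability at least $0.9$, BSF returns a point where $\|\nabla J\|\le r^2$ and $\nabla^2J\succeq-5rI$. Such a point is an $(r,4r^3)$-local minimum. The number of values used is
\[
O\big(\sigma^2d^2r^{-9}\log^8(2d\sigma/r)\big).
\]
\end{theorem}

\subsection{Lower bounds}

\paragraph{Step 1: Hiding one descent direction}
At the saddle $-\ip uy^q$, a weak correlation with $u$ can be amplified, as in the power method. We add a small random polynomial of the same degree. For $q\ge3$ this prevents every form of amplification.

\begin{theorem}[{\bf Adaptive Measurement of a Spiked Tensor}]\label{spike}
Let $q\ne2$ be a positive integer and $\lambda\in(0,1]$. There is $\delta>0$ such that the following holds for all large $n$. Draw $u\sim N(0,I_n/n)$ conditioned on $1\le\|u\|\le2$. Independently, draw $W\in(\R^n)^{\otimes q}$ with independent $N(0,\lambda^2/n)$ entries.

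An observer adaptively chooses $N$ tensors with $\|A_t\|_F\le1$ and sees each $\ip{A_t}{u^{\otimes q}+W}$ with independent $N(0,s^2)$ noise, where $s\ge0$. It then names $N+1$ vectors of length at most $8$. If
\[
N\le\delta n^q(1+ns^2)\qquad\text{and}\qquad\log(N+1)\le\delta n,
\]
then the probability that some named vector $y$ has $|\ip uy|\ge\frac12$ is at most $\frac18$.
\end{theorem}

\paragraph{Step 2: Repeating the difficulty}
We arrange $\Theta(r^{-(p+1)})$ independent saddles of this kind so that they must be solved in order. All of them use the same $\lfloor d/2\rfloor$ coordinates. A nested counter in the remaining coordinates selects the active one.

\begin{theorem}[{\bf Lower Bound}]\label{lower}
Fix $p\ge1$ and $K,\nu>0$. Put $q=p$ if $p\ne2$, and $q=1$ if $p=2$. There are $c,r_0>0$ such that the following holds for $r\le r_0$, $\sigma\ge0$ and $d\ge((1+\sigma)/r)^\nu$. Consider a randomized algorithm that uses at most
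\[
c\,d^q\,r^{-(p+1)}\big(1+d\sigma^2r^{-2(p+1)}\big)
\]
values with independent $N(0,\sigma^2)$ noise. For some $J$ satisfying Assumption~\ref{a1}, it returns an $(r,Kr^{p+1})$-local minimum with probability at most $\frac14$.

For $p\ge3$ and $0\le k<p$, the same conclusion holds for algorithms that evaluate $(J,\dots,\nabla^kJ)$ exactly at no more than $c\,d^{p-k}r^{-(p+1)}$ points.
\end{theorem}

\subsection{Minimax rates}

Let $N_p^*$ be the least number of values with which some algorithm finds an $(r,Kr^{p+1})$-local minimum with probability $\frac23$ on every instance satisfying Assumptions~\ref{a1}--\ref{a2}. Theorems~\ref{tsf}, \ref{bsf} and \ref{lower} together give the main result.

\begin{corollary}
Fix $p\ge1$, $\nu>0$ and $K\ge\max(K_p,4)$. For small $r$, $\sigma\ge1$ and $d\ge(\sigma/r)^\nu$,
\[
N_p^*=\Theta\big(\sigma^2d^{p+1}r^{-3(p+1)}\big)\qquad\text{if }p\ne2,
\]
while
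\[
c\,\sigma^2d^2r^{-9}\le N_2^*\le C\sigma^2d^2r^{-9}\log^8d .
\]
The constants depend only on $p,\nu,K$. The last two bounds also hold for finding an $\epsilon$-SOSP, with $r=\sqrt\epsilon$.
\end{corollary}

\paragraph{Interpretation}
\begin{itemize}
\item Up to logarithms, excluding strict saddles costs no more than the bound of \cite{liu} for making the gradient small. Hessian estimation cannot improve the minimax rate by more than logarithms.
\item The exponents of $d$ at orders $1,2,3,4,\dots$ are $2,2,4,5,\dots$. From third order on, neither adaptive probing nor reuse of earlier estimates improves on TSF by more than a constant factor.
\item The bound for exact derivatives is also tight. Finite differences of $\nabla^kJ$ at $O(d^{p-k})$ points give the Taylor polynomial to any accuracy, and it can replace $\widetilde P$ in TSF.
\end{itemize}

\section{CONCLUSIONS}

Gradient-type SF methods are near-optimal for second-order optimality, and full tensor estimation is optimal at every higher order. The logarithmic gap at $p=2$ and the case of fixed dimension remain open. Our bounds count samples only, and TSF takes time exponential in $d$. The noisy lower bound uses Gaussian errors; we have not determined the optimal dependence on the mixing time in Remark~\ref{markov}.

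\appendix
\section{Appendix: Proofs}

Notation introduced in a subsection is local to it.

\subsection*{A.1 Facts Used in the Analysis}

\begin{itemize}
\item[(F1)] If $\gamma=N(0,vI)$, any law $P$ has a coupling $(X,Z)$ with $\gamma$ such that $\E\|X-Z\|^2\le2v\,\KL(P\|\gamma)$ \cite{tal}.
\item[(F2)] Let $Y_t=B_t+\int_0^t\mu_x\,dx$ on $[0,N]$, where $B$ is a Brownian motion and $\mu$ is bounded and progressively measurable. Let $\mathbb W$ be Wiener measure. For any $X$ measurable at time zero,
\[
\E\,\KL(P_{Y|X}\|\mathbb W)=\tfrac12\E\int_0^N\E[\mu_t\mid X,Y_{\le t}]^2dt .
\]
This follows from the innovations and Girsanov theorems \cite[Ch.~7]{ls}.
\item[(F3)] For any event $E$, data processing gives $P(E)\le(\KL(P\|Q)+\log2)/\log(1/Q(E))$.
\item[(F4)] A polynomial $P$ of degree at most $p$ satisfies $\sup\|\nabla P\|\le p^2\sup|P|$ on the Euclidean unit ball \cite{kellogg}.
\item[(F5)] For martingale differences $\zeta_i$ and a fixed symmetric matrix $0\preceq Q\preceq I$,
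\[
\E\max_{t\le n}\Big\|\sum_{i<t}Q^{t-1-i}\zeta_i\Big\|^2\le16\sum_{i<n}\E\|\zeta_i\|^2 .
\]
To see this, diagonalize $Q$. Summation by parts bounds each coordinate by twice its largest absolute partial sum, and Doob's inequality applies.
\end{itemize}

\subsection*{A.2 Proof of Theorem \ref{tsf}}

Put $h=r^{p+1}$ and $F(\theta)=\sum_l\alpha_l\E J(\theta+l\beta\eta)$. Then $J-F$ is the mean of a finite difference of order $p+1$, so $|J-F|\le\E\|\beta\eta\|^{p+1}\le Ch$. Also $\|\nabla^{p+1}F\|\le2^{p+1}$. Therefore $P(v)=\sum_{k=1}^p\frac{r^k}{k!}\nabla^kF(\theta)[v^{\otimes k}]$ satisfies
\[
|J(\theta+rv)-J(\theta)-P(v)|\le Ch\qquad(\|v\|\le1).
\]

Given the past, Gaussian integration by parts shows that $\E\widehat P(v)=P(v)$. Since $|J(\theta+l\beta\eta)-J(\theta)|\le l\beta\|\eta\|$, we also have $\E\widehat P(v)^2\le C\sigma^2d^p$. Each group average is thus within $h$ of $P(v)$ with conditional probability at least $7/8$. By the Azuma--Hoeffding inequality, all medians in one iteration are within $h$ of $P$, except with probability $h/100$.

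On that event, $|\widetilde P-P|\le2h$ on $\mathcal N$, and (F4) gives $|\widetilde P-P|\le4h$ on the ball. For large $K_p$, the polynomial $\widetilde P(v)$ is then within $K_ph/3$ of $J(\theta+rv)-J(\theta)$. Every move lowers $J$ by at least $K_ph/3\ge h$, so there are at most $1/h$ moves. When no move is made, $\theta$ is an $(r,K_ph)$-local minimum. The total failure probability is at most $0.02$. \qed

\subsection*{A.3 Proof of Theorem \ref{bsf}}

Let $F(\theta)=\E J(\theta+\beta\eta)$. Its first three derivatives are bounded by one, and
\begin{equation}\label{bias}
F(0)-\inf F\le2,\qquad\|\nabla F-\nabla J\|\le r^2/2,\qquad\|\nabla^2F-\nabla^2J\|\le r .
\end{equation}
BSF uses at most $6nS$ values, which is the stated count. Constants $C$ below do not depend on $C_0$. For large $C_0$, the numbers $\ell$ and $s$ are large, $a$ is small, and
\[
n\le e^{\ell/4},\qquad as^2d\le rR^2/\ell^2,\qquad anR=1/100 .
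\]
We apply the modification of Lemma~\ref{onebit} to every estimate. This changes the run with probability at most $0.01$.

\paragraph{Step 1: The descent phase}
Put $\Sigma=2s\sqrt d$ and $g_t=g(w_t)$, so that $\E\|g_t\|^2\le\Sigma^2$. Let $\bar g=\frac1n\sum_t\nabla F(w_t)$. Because $w_t$ is uniform on its segment, the expected change of $F$ in this phase is $\E\sum_t\ip{g_t}{\Delta_t}$.

Write $a'=R/(\Sigma n^{3/2})$ for the step size. For every $\|\Delta\|\le R/n$, telescoping $\|\Delta_t-\Delta\|^2$ gives
\[
\sum_t\ip{g_t}{\Delta_t-\Delta}\le\frac{(R/n)^2}{2a'}+\frac{a'}2\sum_t\|g_t\|^2 .
\]
Choose $\Delta$ of length $R/n$ opposite to $\sum_tg_t$, and use $\E\|\sum_tg_t-n\bar g\|\le\Sigma\sqrt n$. The expected change of $F$ is at most
\begin{equation}\label{descent}
-R\,\E\|\bar g\|+2R\Sigma/\sqrt n\le-R\,\E\|\bar g\|+CrR^2/\ell .
\end{equation}
The path of this phase has length at most $R$. So $\|\nabla F(\bar w)-\bar g\|\le R^2/2$, and $\bar w$ is within $R$ of the endpoint.

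\paragraph{Step 2: An exit lowers the objective}
Condition on the start of the escape phase and put $A=\nabla^2F(\theta)+2rI$. By Lemma~\ref{onebit},
\[
v_{t+1}=(I-aA)v_t-a\big(e(v_t)+sZ_t/\sqrt2+\zeta_t\big).
\]
Here, given the past, $Z_t\sim N(0,I)$, $\E\zeta_t=0$ and $\E\|\zeta_t\|^2\le9$. The Taylor error $e$ vanishes at zero and is $R$-Lipschitz on the ball of radius $R$. After an exit, continue with fresh $Z_t$ and with $e=\zeta=0$.

Let $\Pi$ project on the eigenvectors of $A$ with eigenvalue at least $r$, and put $\|v\|_+=\|(A\Pi)^{1/2}v\|$. Then
\begin{equation}\label{curv}
v^T\nabla^2F(\theta)v\le\|v\|_+^2-r\|v\|^2 .
\end{equation}
We bound the contribution of each of the three forcing terms to $\|v_t\|_+$.
\begin{itemize}
\item For $k\ge1$, $\|(A\Pi)^{1/2}(I-aA)^k\|\le(ak)^{-1/2}e^{-ark/2}$. Summing over $k\ge0$, the term $e$ contributes at most $3R^2/\sqrt r$.
\item After multiplication by $(A\Pi)^{1/2}$, the Gaussian contribution has covariance at most $as^2I$ at each time. Its expected maximal square is at most $Cas^2(d+\log n)$.
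\item By (F5), the expected maximal square of the contribution of $\zeta$ is at most $Ca^2n\le CR^2/(\ell s^2d)$.
\end{itemize}
Since $s^2\ge1/r$, it follows that $\E\max_{t\le n}\|v_t\|_+^2\le CrR^2/\ell$.

At an exit, the random sign cancels the linear term of $F$, and the Taylor remainder is at most $R^3/6$. By \eqref{curv}, the expected change of $F$ in this phase is at most
\begin{equation}\label{escape}
-\tfrac13rR^2\Pr(\text{exit})+CrR^2/\ell .
\end{equation}

\paragraph{Step 3: Negative curvature causes an exit}
Suppose $\lambda_{\min}(\nabla^2F(\theta))\le-3r$. Let $u$ be a unit bottom eigenvector, and put $\mu=\|I-aA\|\in[1+ar,2]$. Run a second copy $v_t'$ in which each $Z_t$ is reflected in $u^\perp$. In each copy, draw the other variables of step $t$ from their conditional law given that copy's past and its Gaussian vector. Both copies then have the correct law. Define
\begin{align*}
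M_t&=\sqrt2\,as\sum_{i<t}\mu^{-i-1}\ip{Z_i}u,\\
E_t&=a\sum_{i<t}\Big(\frac{I-aA}\mu\Big)^{t-1-i}\mu^{-i-1}(\zeta_i-\zeta_i').
\end{align*}
Put $\varsigma^2=\E M_n^2\ge a^2s^2/2$. By (F5), $\E\max_t\|E_t\|^2\le288\varsigma^2/s^2$. As $M_t$ is a Gaussian martingale and $s$ is large, with probability at least $2/3$ we have
\[
|M_n|\ge\varsigma/4,\qquad\max_t|M_t|\le4\varsigma,\qquad\max_t\|E_t\|\le\varsigma/16 .
\]

Suppose this event occurs and neither copy exits. Put $\delta_t=\mu^{-t}(v_t'-v_t)$. The recursion gives
\[
\|\delta_t-M_tu-E_t\|\le anR\max_i\|\delta_i\|=\tfrac1{100}\max_i\|\delta_i\| .
\]
Hence $\max_t\|\delta_t\|\le5\varsigma$, and then $\|\delta_n\|\ge\varsigma/8$. But $\mu^n\ge e^{\ell/2}$ and $as\ge1/n\ge e^{-\ell/4}$, so $\|v_n'-v_n\|>2R$. This is a contradiction. By symmetry, $\Pr(\text{exit})\ge1/3$.

\paragraph{Step 4: Aggregation}
Sum \eqref{descent} and \eqref{escape} over the rounds. For a uniformly chosen round, with $\theta$ the start of its escape phase,
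\[
R\,\E\|\bar g\|+\frac{rR^2}9\Pr\big(\lambda_{\min}(\nabla^2F(\theta))\le-3r\big)\le\frac2S+\frac{CrR^2}\ell\le\frac{rR^2}{200}.
\]
With probability at least $0.95$, therefore, $\|\bar g\|\le rR$ and $\nabla^2F(\theta)\succeq-3rI$. Step~1 and \eqref{bias} give $\|\nabla J(\bar w)\|\le r^2$ and $\nabla^2J(\bar w)\succeq-5rI$. Taylor's formula shows that $\bar w$ is an $(r,4r^3)$-local minimum. \qed

\subsection*{A.4 Proof of Theorem \ref{spike}}

We may take the observer to be deterministic. Put $\Lambda=\lambda^{-2}$ and $\gamma=N(0,I_n/n)$. For large $n$, the law of $u$ has density at most $3$ relative to $\gamma$. Constants $C,c$ depend only on $q$.

\paragraph{Step 1: Whitening}
Collect $\sqrt{\Lambda n}\,W$ and the $N$ standardized noise variables into a standard Gaussian vector $\Gamma$. Measurement $t$ is the inner product of
\[
\big(A_t/\sqrt{\Lambda n},\,se_t\big)\qquad\text{with}\qquad\Gamma+\big(\sqrt{\Lambda n}\,u^{\otimes q},\,0\big).
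\]
Orthonormalize the vectors on the left as they are chosen. This gives an equivalent experiment with outcomes
\begin{equation}\label{white}
\ip{a_t}{u^{\otimes q}}+g_t ,
\end{equation}
where the $g_t$ are independent standard Gaussians, independent of $u$. The tensor $a_t$ is $\sqrt{\Lambda n}$ times the first block of the $t$-th orthonormal vector, and is determined by earlier outcomes. For a redundant measurement take $a_t=0$.

Regard tensors as vectors and put $M=\sum_ta_ta_t^T$. Orthonormality gives $M\preceq\Lambda nI$. Before normalization, the $t$-th Gram--Schmidt vector has length at least $s$, and its first block has length at most $1/\sqrt{\Lambda n}$. Thus $\|a_t\|_F^2\le\min(\Lambda n,s^{-2})$. For every sequence of outcomes,
\begin{equation}\label{M}
M\preceq\Lambda nI,\qquad\operatorname{tr}M\le2\Lambda\delta n^{q+1},\qquad\|M\|_F\le\Lambda\sqrt{2\delta}\,n^{q/2+1}.
\end{equation}

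Call the event in the theorem \emph{success}. If $u\sim\gamma$ were independent of the outcomes, then for small $\delta$ success would have probability at most
\begin{equation}\label{null}
2(N+1)e^{-n/512}\le e^{-n/1000}.
\end{equation}

This already settles $q=1$. Under the unconditioned prior $\gamma$, the posterior is Gaussian with covariance at most $I/n$. The mutual information between $u$ and the outcomes is therefore at most $\E\operatorname{tr}M/(2n)\le\Lambda\delta n$. By (F3) and \eqref{null}, success has probability at most $1/24$ for small $\delta$. Conditioning the prior costs a factor $3$.

From now on let $q\ge3$. We will choose a large integer $m$, then a small $\delta$, and then a large $n$. Put $\varepsilon=m^{-3/2}$.

\paragraph{Step 2: Stopping the signal}
Let $\tau$ be the largest integer $t\le N$ with $\sum_{i\le t}\ip{a_i}{u^{\otimes q}}^2\le\varepsilon n$. Give the observer the unit increments of
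\[
Y_t=B_t+\int_0^t\mu_x\,dx,\qquad\mu_t=\ip{a_{\lceil t\rceil}}{u^{\otimes q}}\,1\{t\le\tau\},
\]
where $B$ is a Brownian motion. The drift is adapted, and $\int\mu_t^2dt\le\varepsilon n$. This experiment agrees with \eqref{white} on $\{\tau=N\}$. It suffices to show that, in the stopped experiment, success and $\{\tau<N\}$ each have probability at most $1/16$.

By Girsanov's theorem, the density $D$ of $(u,Y)$ relative to $\gamma\otimes\mathbb W$ satisfies
\begin{equation}\label{girsanov}
\log D\le\log3+\int\mu_t\,dB_t+\varepsilon n/2 .
\end{equation}
Thus $\E\log D\le\varepsilon n$. By (F3) and \eqref{null}, success has probability at most $C\varepsilon$. It remains to bound $\Pr(\tau<N)$.

\paragraph{Step 3: Posterior samples have small overlap}
Partition the coordinates into $m$ blocks of size at most $2n/m$. Fix a block $S$ and put $\mathcal G=\sigma(u_S,Y,\tau)$. Let $\mathcal K$ be the KL divergence of the law of $u_{S^c}$ given $\mathcal G$ from the Gaussian marginal $\gamma_{S^c}$.

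Relative to $\gamma\otimes\mathbb W\otimes\mathrm{Unif}\{0,\dots,N\}$, the triple $(u,Y,\tau)$ has a density $D'\le(N+1)D$. Let $D'_{\mathcal G}$ be the marginal density of $(u_S,Y,\tau)$. Then $\mathcal K=\E[\log(D'/D'_{\mathcal G})\mid\mathcal G]$, and $\Pr(D'_{\mathcal G}\le e^{-x})\le e^{-x}$. By \eqref{girsanov}, for $\delta\le\varepsilon/4$,
\[
(\E\mathcal K^2)^{1/2}\le\log(3N+3)+\sqrt{\varepsilon n}+\varepsilon n/2+\sqrt2\le\varepsilon n .
\]

Given $\mathcal G$, use (F1) to write $u_{S^c}=z+e$, where $z\sim\gamma_{S^c}$ and $\E[\|e\|^2\mid\mathcal G]\le2\mathcal K/n$. Let primes denote an independent copy given $\mathcal G$. Then
\[
\ip{u_{S^c}}{u'_{S^c}}=\ip z{u'_{S^c}}+\ip e{z'}+\ip e{e'}.
\]
The three terms have second moments at most $4/n$, $2\varepsilon/n$ and $4\varepsilon^2$. Also $u_S'=u_S$, $\E\|u_S\|^6\le Cm^{-3}$, and all these overlaps are bounded by $4$. Since $q\ge3$,
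\begin{equation}\label{overlap}
\begin{split}
\E\big\|\E[u^{\otimes q}\mid\mathcal G]\big\|_F^2&=\E\ip u{u'}^q\\
&\le C\big(\E\|u_S\|^6+\E\ip{u_{S^c}}{u'_{S^c}}^2\big)\le Cm^{-3}.
\end{split}
\end{equation}
This is the step that fails for $q=2$.

\paragraph{Step 4: Each block stays close to its prior}
The tensors $a_t$ and the time $\tau$ are $\mathcal G$-measurable. Apply (F2) and Jensen's inequality, followed by \eqref{M} and \eqref{overlap}:
\begin{align*}
\E\,\KL(P_{u_S|Y}\|\gamma_S)&\le\KL(P_{u_S,Y}\|\gamma_S\otimes\mathbb W)\\
&\le\log3+\tfrac12\E\int\E[\mu_t\mid\mathcal G]^2dt\\
&\le\log3+\tfrac12\Lambda n\,\E\big\|\E[u^{\otimes q}\mid\mathcal G]\big\|_F^2\le C\Lambda nm^{-3}.
\end{align*}
Now apply (F1) to each block separately, given $Y$. We obtain a vector $\tilde u$ such that each $\tilde u_S$ has law $\gamma_S$ given $Y$, and
\begin{equation}\label{close}
\E\|u-\tilde u\|^2\le C\Lambda m^{-2}.
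\end{equation}
The blocks of $\tilde u$ may be dependent.

\paragraph{Step 5: The signal is rarely stopped}
Let $\tilde u'$ be an independent copy of $\tilde u$ given $Y$. Each $\ip{\tilde u_S}{\tilde u_S'}$ has conditional $L^{2q}$ norm at most $C/\sqrt{mn}$, so their sum has norm at most $C\sqrt{m/n}$. Hence $\Sigma=\E[\tilde u^{\otimes q}(\tilde u^{\otimes q})^T\mid Y]$ satisfies
\[
\|\Sigma\|_F^2=\E[\ip{\tilde u}{\tilde u'}^{2q}\mid Y]\le C(m/n)^q .
\]
Write $\|X\|_M^2=X^TMX$. Since $M$ is a function of $Y$, \eqref{M} gives
\begin{equation}\label{energy}
\E\|\tilde u^{\otimes q}\|_M^2=\E\operatorname{tr}(M\Sigma)\le C\Lambda m^{q/2}\sqrt\delta\,n .
\end{equation}

On $\{\tau<N\}$ we have $\|u^{\otimes q}\|_M^2>\varepsilon n$. When $\|u-\tilde u\|\le1$ we also have $\|u^{\otimes q}-\tilde u^{\otimes q}\|_M\le C\sqrt{\Lambda n}\,\|u-\tilde u\|$. So $\tau<N$ forces either $\|u-\tilde u\|^2\ge c\varepsilon/\Lambda$ or $\|\tilde u^{\otimes q}\|_M^2\ge\varepsilon n/4$. By \eqref{close}, \eqref{energy} and Markov's inequality,
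\[
\Pr(\tau<N)\le C\Lambda^2m^{-1/2}+C\Lambda m^{(q+3)/2}\sqrt\delta .
\]
Choosing $m$ large and then $\delta$ small completes the proof. \qed

\subsection*{A.5 Proof of Theorem \ref{lower}}

Fix a smooth nonincreasing function $\omega$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $c_0=12^{-p}$, and let $t\in(0,1]$ be a small constant chosen at the end. A point is \emph{improvable} for $G$ if $G$ is lower by at least $c_0t^p$ somewhere within distance $t$.

A \emph{lock} of depth $H\ge1$ and constant $C_*$ is a smooth random function $G=U-\Phi$, where $U\ge0$ is deterministic and $U(0)=0$, that always satisfies the following.
\begin{itemize}
\item[(L1)] $|\Phi|\le C_*H$. The gradients of $U$ and $\Phi$ are bounded by $C_*\sqrt H$, and their derivatives of orders $2,\dots,p+1$ by $C_*$.
\item[(L2)] $\|\nabla U\|\ge1$ wherever $U\ge H$.
\item[(L3)] Every point with $G>-2H$ is improvable.
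\end{itemize}
The constants $C_*$ below do not depend on $t$, so we may assume $t\le1/(2C_*)$. Then any point with $\|\nabla G\|\ge1$ is improvable, because a gradient step of length $t$ gains at least $t/2$.

Fix an oracle for $G$: either values with $N(0,\sigma_G^2)$ noise, or exact derivatives up to order $k$. A lock is \emph{$N$-hard} if, for every algorithm, the probability that $G\le-H$ at one of its first $N+1$ query points is at most $1/4$. An output counts as a last query.

\begin{lemma}[One saddle]\label{base}
For large $n$ there is an $N$-hard lock of depth $1$ on $\R^n$, with $C_*$ depending only on $p$. For noisy values, $N=\lfloor cn^q(1+n\sigma_G^2)\rfloor$, provided $\log(N+1)\le cn$. For exact derivatives, $N=\lfloor cn^{p-k}\rfloor$. Here $c$ depends on $p$ and $t$.
\end{lemma}

\begin{proof}
Take $u,W$ as in Theorem~\ref{spike}. A net argument gives $\|W\|\le C\lambda$ with probability at least $1/2$. Condition on this event, and choose $\lambda$ so small that it implies $8^q\|W\|\le c_0t^p/2$. Put
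\[
\Phi(y)=\omega(\|y\|-7)\ip{u^{\otimes q}+W}{y^{\otimes q}} .
\]
Its derivatives of orders $0$ to $p+1$ are bounded by some $C_1\ge1$ depending only on $p$. With $A=C_1+1$, put $U(y)=V(\|y\|)$, where
\[
V(x)=A\int_0^x\big[1-\omega(A(z-5))\big]dz .
\]
Then $V=0$ on $[0,5]$, $V(6)\ge1$, and $V'=A$ wherever $V\ge1$. So (L1) and (L2) hold, and $\|\nabla G\|\ge1$ wherever $U\ge1$.

For (L3), suppose $U(y)<1$ and $G(y)>-2$. Then $\|y\|<6$ and $\ip uy^q<4$. Write $y=\alpha\hat u+y_\perp$ with $\hat u=u/\|u\|$. For even $q$, change the sign of $u$ if needed so that $\alpha\ge0$. In either case $\alpha<4$.

Replace $\alpha$ by $\alpha'=\alpha+t/6$. If $|\alpha'|\le|\alpha|$ or $\|y_\perp\|\le2$, keep $y_\perp$; the new point then has norm at most $\max(\|y\|,5)$. Otherwise shorten $y_\perp$ so as to preserve $\|y\|$. Since $\alpha'^2-\alpha^2\le3t/2$, this shortens it by at most $3t/4$.

In all cases the displacement is at most $t$, the cutoff stays equal to one, and $U$ does not increase. The term $\ip uy^q$ increases by at least $2^{1-q}(t/6)^q\ge2c_0t^p$. The term containing $W$ changes by at most $c_0t^p$. This proves (L3).

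Finally, $G(y)\le-1$ forces $\|y\|\le8$ and $|\ip uy|\ge1/2$. A value query is one measurement in Theorem~\ref{spike}, with $s=\sigma_G/8^q$. An exact derivative query is determined by at most $(k+1)n^k$ measurements with $s=0$. Conditioning on $\|W\|$ at most doubles the bound $1/8$.
\end{proof}

\begin{lemma}[Composition]\label{compose}
Suppose there is an $N$-hard lock of depth $H$ and constant $C_*$, with $N\ge1$. For integers $T\ge C$ and $n'\ge CT\log(NT)$, there is a $\lfloor cTN\rfloor$-hard lock of depth $HT$ and constant $C_*'$ that uses $n'$ additional variables. The constants $C,c,C_*'$ depend only on $p$ and $C_*$.
\end{lemma}

\begin{proof}
\emph{Construction.}
Take independent copies $G_j=U-\Phi_j$, $1\le j\le T$, all in the same variable $y$. Independently, take uniformly random orthonormal vectors $v_1,\dots,v_T\in\R^{n'}$. For $x\in\R^{n'}$ put $z_j=\ip{v_j}x/\sqrt H$.

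Fix a smooth nondecreasing $\psi$ that vanishes on $(-\infty,1]$, has $\psi'\ge5$ on $[2,5]$, and is constant on $[6,\infty)$. Define
\begin{gather*}
\zeta_j=\omega(z_j-3),\qquad S_j=\sum_{i\le j}\zeta_i^2,\qquad w_j=\omega(S_{j-1})-\omega(S_j),\\
\kappa_j=\omega\big(2+G_j(y)/H\big),\qquad Q=\sum_jw_j\big[\Phi_j(y)+H\kappa_j\psi(z_j+3)\big].
\end{gather*}
The weights $w_j$ select the first coordinate that is not yet large. Solving the corresponding lock switches on $\kappa_j$, which pushes that coordinate upward.

Let $A$ and then $L$ be large constants. Let $\varrho$ be smooth, with $\varrho(z)=z^2$ on $[0,2L]$, with $\varrho'\ge1$ beyond that interval, and with $\varrho'$ eventually constant. Define $G'=U'-\Phi'$ by
\begin{align*}
U'&=U(y)+HT\varrho\big(\|x\|/\sqrt{HT}\big),\\
\Phi'&=\Omega(x)\Big[AH\sum_j\psi(z_j)+Q\Big],\qquad\Omega(x)=\omega\Big(\frac{\|x\|}{L\sqrt{HT}}-1\Big).
\end{align*}

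\emph{Properties (L1) and (L2).}
Say that a function has size $H$ if its value is $O(H)$, its gradient is $O(\sqrt H)$, and its derivatives of orders $2,\dots,p+1$ are $O(1)$. Multiplying by a function whose $i$-th derivative is $O(H^{-i/2})$ for each $0\le i\le p+1$ preserves size $H$. By the chain rule, each bracket in $Q$ has size $H$.

Let $\partial$ differentiate along a unit vector whose component along $v_j$ is $e_j$. For $0\le i\le p+1$,
\[
|\partial^i\zeta_j^2|\le CH^{-i/2}(\zeta_j^2+e_j^2).
\]
Near a point with $S_{j-1}>1$, the weight $w_j$ vanishes. For the other indices $S_j\le2$, and the identity
\[
w_j=-\zeta_j^2\int_0^1\omega'(S_{j-1}+b\zeta_j^2)\,db
\]
gives $|\partial^iw_j|\le CH^{-i/2}(\zeta_j^2+e_j^2)$. Summing over these indices yields $\sum_j|\partial^iw_j|\le CH^{-i/2}$.

So $Q$ has size $H$, with a constant $C_1$ independent of $A$, $L$ and $T$. Take $A=C_1+3$. By orthonormality, $AH\sum_j\psi(z_j)$ has size $HT$, and hence so does $\Phi'$. The bounds on $U'$ follow by scaling, which proves (L1).

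If $U'\ge HT$, then either $U\ge H$ or $\|x\|\ge1$. In both cases $\|\nabla U'\|\ge1$, which proves (L2).

\emph{Property (L3).}
If $\|x\|\ge L\sqrt{HT}/2$, the radial derivative of $G'$ in $x$ is at least one for large $L$. Indeed, it is at least $2\|x\|-C\sqrt{HT}$ up to radius $2L\sqrt{HT}$, with $C$ independent of $L$, and $\Phi'$ vanishes beyond that radius. At all other points we have, locally,
\[
G'=U(y)+\|x\|^2-AH\sum_j\psi(z_j)-Q .
\]
If some $z_i\in[2,5]$, the derivative along $v_i$ is at most $\sqrt H(10-5A+C_1)\le-1$. Assume that no $z_i$ lies in $[2,5]$. Two cases remain.
\begin{itemize}
\item There is a first index $j$ with $z_j<2$. Locally $w_j=1$ and the other weights vanish. As a function of $y$, $G'$ then equals a constant plus $G_j-H\kappa_j\psi(z_j+3)$. Lowering $G_j$ lowers this by at least as much, so the point is improvable if $G_j(y)>-2H$. If $G_j(y)\le-2H$, then $\kappa_j=1$ and the derivative along $v_j$ is at most $\sqrt H(2z_j-\psi'(z_j+3))\le-1$.
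\item All $z_i>5$, so $Q=0$ locally. The gradient has norm at least one if $U\ge H$, or if some $z_i\ge6$, or if the component of $x$ orthogonal to all $v_i$ has length at least one. Otherwise $G'\le H+37HT-15AHT\le-2HT$.
\end{itemize}

\emph{Hardness.}
Put $j_0=\lfloor T/(2A\sup\psi)\rfloor$. Consider an idealized oracle with a stage counter $j$, initially $1$. On receiving $(x,y)$, it increases $j$ for as long as $G_j(y)\le-H$, and halts if $j$ exceeds $j_0$. Otherwise it answers according to
\begin{equation}\label{truncated}
\begin{split}
U'-\Omega\Big\{&\sum_{i<j}\Big[AH\psi(z_i)+w_i\big(\Phi_i+H\kappa_i\psi(z_i+3)\big)\Big]\\
&+\omega(S_{j-1})\,\Phi_j(y)\Big\}.
\end{split}
\end{equation}
Since $G_j(y)>-H$, this function equals $G'$ near the query, unless $\|x\|\le2L\sqrt{HT}$ and $z_i\ge1$ for some $i\ge j$. Call that event a \emph{leak}.

Through stage $j$, the idealized interaction uses only $v_1,\dots,v_{j-1}$. Given these vectors, each later $v_i$ is uniform on the unit sphere of their orthogonal complement. By the spherical cap bound, the probability of a leak within $NT$ queries is at most
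\[
NT^3\exp\big(-(n'-T)/(8L^2T)\big)\le1/8 .
\]

The history before stage $j$ is independent of $G_j$. During that stage, \eqref{truncated} is a known function plus $b(x)G_j(y)$, where $b(x)\in[0,1]$ is known. One query to $G_j$ therefore simulates each answer, with independent Gaussian noise added in the noisy case. By $N$-hardness, the conditional probability that a stage ends after at most $N$ answers is at most $1/4$.

To finish $j_0$ stages with at most $j_0N/2$ answers, at least half of those stages must end this quickly. By the Azuma--Hoeffding inequality, this has probability at most $e^{-j_0/8}\le1/8$.

With probability at least $3/4$, therefore, the first $\lfloor j_0N/2\rfloor+1$ queries cause neither a leak nor a halt. The real and idealized interactions then coincide. At each of these queries,
\[
G'\ge-AHj_0\sup\psi-C_1H>-HT .\qedhere
\]
\end{proof}

\paragraph{Final Result}
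Put $m=\lceil2(p+1)/\nu\rceil$ and $T=\lfloor(t/r)^{(p+1)/m}\rfloor$, so that $T\le\sqrt d$. Start from Lemma~\ref{base} with $n=\lfloor d/2\rfloor$. Apply Lemma~\ref{compose} $m$ times with $n'=\lfloor d/(2m)\rfloor$, and ignore any unused coordinates. The final constant $C_*$ depends only on $p$ and $\nu$. Fix $t$ small enough for all these locks and smaller than $c_0/(2C_*K)$, and set
\[
\sigma_G=2C_*(t/r)^{p+1}\sigma .
\]
Since $(1+\sigma)/r\le d^{1/\nu}$, every hardness parameter is polynomial in $d$. The side conditions of both lemmas thus hold for small $r_0$.

We obtain a lock $G$ of depth $H=T^m$, where $2^{-m}(t/r)^{p+1}\le H\le(t/r)^{p+1}$. Its hardness is at least $cHd^q(1+d\sigma_G^2)$ for noisy values, and at least $cHd^{p-k}$ for exact derivatives. Define
\[
J(\theta)=\frac{(r/t)^{p+1}}{2C_*}\,G(t\theta/r).
\]
By (L1), $J$ satisfies Assumption~\ref{a1}, and queries to $J$ are equivalent to queries to $G$.

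Wherever $G>-2H$, property (L3) shows that $J$ can be lowered within distance $r$ by
\[
\frac{c_0r^{p+1}}{2C_*t}>Kr^{p+1}.
\]
Every $(r,Kr^{p+1})$-local minimum therefore has $G\le-2H$. Within the stated budgets, such a point is returned with probability at most $1/4$, on average over the random lock. Some realization of $J$ satisfies the same bound. \qed

\end{document}
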